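# Optimal Dimension of Lossless Mean Embeddings of Finitely Supported Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Set networks, attention pooling and compressive learning summarize a distribution by the mean of finitely many continuous features. We ask how many features are needed for this mean to identify every distribution on $n$ points among *all* distributions. On an interval the answer is $2n$. In dimension $d$, the best published bound that we know has order $n^2d$. It comes from work of Kalai and Wigderson on a problem about neighborly embeddings posed by Perles in 1982.

We prove that $2n(d+1)$ features suffice on every compact domain of dimension $d$. For all $n$ and $d$, this number is exactly optimal on a domain of sparse probability vectors. The features come from $d+1$ attention heads with scalar keys, each read at equally spaced queries. On the cube, the bound is optimal within a factor of two, and it is asymptotically optimal as $n,d\to\infty$ with $d$ a power of two. We also show that, with at most $n(3d+2)$ features, every $n$-point subset of the cube is exactly the set of maximizers of a linear score. This determines the order $\Theta(nd)$ in Perles' problem and gives stable recovery by convex optimization.

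## 1. Introduction

Many learning systems replace a collection of inputs by an average of features. Deep Sets (Zaheer et al., 2017) pool the encodings of the elements of a set. Kernel mean embeddings (Muandet et al., 2017) represent a distribution by the expectation of a feature map. Compressive learning (Gribonval et al., 2021) keeps only a short vector of generalized moments of a dataset. In each case a probability measure $\mu$ on a domain $\Omega$ is replaced by

$$
\mu(\varphi)=\int_\Omega \varphi\,d\mu\in\mathbb R^M ,
$$

where $\varphi:\Omega\to\mathbb R^M$ is continuous. On an infinite domain, no finite $M$ separates all measures. One can still ask that every measure with at most $n$ atoms be the only probability measure with its pooled vector. We call such a map *$n$-lossless*. It never confuses a short input with a longer input that has a different empirical distribution, and decoding becomes a convex feasibility problem.

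Most theory for set networks concerns a weaker property, in which both inputs have at most $n$ points. In $\mathbb R^d$, this is achieved by $2nd+1$ generic features for multisets and by $2n(d+1)+1$ for weighted point sets (Dym and Gortler, 2025; Amir et al., 2023). Amir et al. ask whether the factor of two over the number of parameters can be removed. Wagstaff et al. (2022) and Syed et al. (2026) give lower bounds for trainable encoders. The upper bounds count the dimension of the set of competing pairs, so they do not apply when the competitor is an arbitrary distribution.

On the line, losslessness follows from the theory of Chebyshev systems (Karlin and Studden, 1966). This fact underlies super-resolution of positive measures without separation (de Castro and Gamboa, 2012; Schiebinger et al., 2018). The multivariate extension of Kurmanbek and Robeva (2023) uses product grids, whose size is exponential in $d$. For compressive clustering with separated centers, the guarantees of Gribonval et al. (2021) and Belhadji and Gribonval (2024) use order $n^2d$ random Fourier features, up to logarithms.

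The geometric form of the question is older. Perles asked for the least dimension of a Euclidean space containing a $d$-dimensional manifold on which any $n$ points are the exact contact set of a supporting hyperplane. Such *neighborly* embeddings are lossless; see Donoho and Tanner (2005) for the finite case. The known lower bounds have order $nd$ (see Vassiliev, 1998), while Kalai and Wigderson (2008) proved the upper bound $2n(n-1)d$. Smaller embeddings are known when uniformity over the input is given up. Leroux and Rademacher (2022) treat point sets in general position. Tanguy et al. (2024) show that one discrete measure, fixed in advance, is almost surely determined by $d+1$ random projections.

This paper closes the gap between $nd$ and $n^2d$, with no assumption of separation or general position. The contributions are the following.

- We construct $n$-lossless maps with $2n(d+1)$ features on every compact metric space of dimension at most $d$. On rectifiable domains, almost every parameter of an explicit attention encoder works.
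- We prove a matching lower bound for every $n$ and $d$. On the worst $d$-dimensional domain, identification among all distributions costs exactly one feature more than identification among $n$-point distributions.
- We construct neighborly embeddings of the cube with at most $n(3d+2)$ features, and of every compact smooth $d$-manifold with $4nd$ features. This answers Perles' question up to an absolute constant.
- For these embeddings we prove a Wasserstein error bound for convex decoding from noisy features.

Section 2 defines the problem and the encoder. Section 3 states the results, and Section 4 discusses their consequences and limits. The proofs are in Section 5, and the Appendix contains three auxiliary lemmas.

## 2. Motivation and Definitions

Throughout, $n,d\ge1$ are integers and $\Omega$ is a compact metric space. We write $P(\Omega)$ for its Borel probability measures, and $P_n(\Omega)$ for those supported on at most $n$ points.

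### 2.1 Three levels of identification

**Definition 1.** A continuous map $\varphi:\Omega\to\mathbb R^M$ is

- *$n$-injective* if $\mu(\varphi)=\nu(\varphi)$ implies $\mu=\nu$ for all $\mu,\nu\in P_n(\Omega)$;
- *$n$-lossless* if the same implication holds for all $\mu\in P_n(\Omega)$ and $\nu\in P(\Omega)$;
- *$n$-neighborly* if, for every $S\subset\Omega$ with $1\le|S|\le n$, some function $a_0+\langle a,\varphi\rangle$ is zero on $S$ and positive on $\Omega\setminus S$.

The least possible values of $M$ are denoted by $M_{\rm inj}(n,\Omega)$, $M_{\rm loss}(n,\Omega)$ and $M_{\rm nb}(n,\Omega)$.

A neighborly map is lossless. Indeed, suppose $\mu(\varphi)=\nu(\varphi)$ with $\mu\in P_n(\Omega)$. Integrating the function attached to $S=\operatorname{supp}\mu$ shows that $\nu$ is supported on $S$. If $|S|>1$, the function attached to $S\setminus\{x\}$ then gives $\nu(\{x\})=\mu(\{x\})$. Hence

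$$
M_{\rm inj}\le M_{\rm loss}\le M_{\rm nb}.
$$

Losslessness is not a generic property of continuous maps on an infinite domain, however large $M$ is. It fails whenever one value of $\varphi$ lies in the interior of a simplex spanned by $M+1$ others, and this persists under small perturbations. The features must therefore have some structure.

### 2.2 Attention heads and encoder structure

Take continuous *keys* $u_1,\dots,u_r:\Omega\to\mathbb R$ and *biases* $v_1,\dots,v_r:\Omega\to\mathbb R$. For $1\le l\le r$ and $t=0,\dots,2n-1$, put

$$
\psi_{l,t}(x)=e^{\,t\,u_l(x)+v_l(x)},
\qquad
\psi_*(x)=\sum_{l=1}^r e^{\,2n\,u_l(x)+v_l(x)}. \tag{1}
$$

The mean of $\psi_{l,t}$ is the unnormalized attention mass of head $l$ at the query $t$. Up to the factor $e^{t^2/2}$, it equals

$$
\int_\Omega e^{-(t-u_l(x))^2/2}f_l(x)\,d\mu(x),\qquad f_l=e^{v_l+u_l^2/2}>0 .
$$

This is the weighted Gaussian embedding that Liu and Zhou (2026) call the attention operator, applied to a scalar key and read on a uniform mesh of queries. As they do, we will absorb a nonvanishing weight into the measure.

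**Definition 2.** The encoder $\varphi_{u,v}:\Omega\to\mathbb R^{2nr}$ has coordinates $\psi/\psi_{1,0}$, where $\psi$ runs over the functions in (1) other than $\psi_{1,0}=e^{v_1}$.

The affine functions of $\varphi_{u,v}$ are exactly the functions $e^{-v_1}F$ with

$$
F=\sum_{l=1}^r e^{v_l}\,P_l(e^{u_l}), \tag{2}
$$

where $P_1,\dots,P_r$ are polynomials of degree at most $2n$ that share their coefficient of $z^{2n}$.

For Euclidean domains, we take the keys and biases from a fixed space of shallow polynomial networks. Set

$$
L=n(d+1)+1 .
$$

**Definition 3.** Let $a_j=(1,j,\dots,j^{D-1})\in\mathbb R^D$. The space $\mathcal D$ is spanned by the functions $x\mapsto\langle a_j,x\rangle^m$ on $\mathbb R^D$, for $1\le j\le DL^2$ and $0\le m\le2L-1$.

Thus $\dim\mathcal D\le 2DL^3$. "Almost every $(u,v)$" refers to Lebesgue measure on $\mathcal D^{2r}$, so it covers a random choice with independent Gaussian coefficients.

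We call a subset of a Euclidean space *$d$-rectifiable* if it is covered by countably many Lipschitz images of $[0,1]^d$. Cubes, smooth submanifolds and polyhedra of dimension $d$ are examples. Another is the set of sparse probability vectors

$$
\Sigma_{D,d}=\Big\{x\in[0,1]^D:\ \sum_i x_i=1,\ \text{at most }d+1\text{ entries of }x\text{ are nonzero}\Big\},
$$

which is the $d$-skeleton of a simplex.

## 3. Main Results

We first determine the dimension needed for losslessness, and then turn to supporting hyperplanes and noisy features.

### 3.1 Dimension of lossless embeddings

**Theorem 1.** *Let $r=d+1$.*

*(a) If $\Omega\subset\mathbb R^D$ is compact and $d$-rectifiable, then $\varphi_{u,v}:\Omega\to\mathbb R^{2n(d+1)}$ is $n$-lossless for almost every $(u,v)\in\mathcal D^{2r}$.*

*(b) If $\Omega$ is any compact metric space of covering dimension at most $d$, the same holds for all $(u,v)$ in a dense $G_\delta$ subset of $C(\Omega,\mathbb R^{2r})$.*

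*In both cases, deleting the coordinate $\psi_*/\psi_{1,0}$ leaves an $n$-injective map.*

One choice of $(u,v)$ works for all measures simultaneously. For the lower bounds, let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

**Theorem 2.** *(a) If $D\ge n(2d+3)+1$, then*

$$
M_{\rm inj}(n,\Sigma_{D,d})\ge 2n(d+1)-1,\qquad M_{\rm loss}(n,\Sigma_{D,d})\ge 2n(d+1).
$$

*(b) If $q$ is the largest power of two with $q\le d$, then*

$$
M_{\rm loss}(n,[0,1]^d)\ge\max\big\{n(d+1),\ 2nq-(q-1)\alpha(n)\big\}.
$$

These bounds apply to every continuous feature map. Part (a) adapts the van Kampen–Flores argument (see Matoušek, 2003), and part (b) is deduced from classical results on regular maps. Combining the two theorems gives exact values.

**Corollary 1.** *For all $n,d\ge1$, with maxima over compact metric spaces of covering dimension at most $d$,*

$$
\max_\Omega M_{\rm inj}(n,\Omega)=2n(d+1)-1,\qquad \max_\Omega M_{\rm loss}(n,\Omega)=2n(d+1).
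$$

*If $d$ is a power of two, then*

$$
M_{\rm loss}(n,[0,1]^d)=2nd\,\Big(1+O\Big(\frac1d+\frac{\log(2n)}{n}\Big)\Big).
$$

**Remark 1.** The proof of Theorem 1 has two stages. Positivity first confines any competitor of an $n$-point measure to at most $n(d+1)$ points. A dimension count then excludes the remaining competitors.

A signed measure with $s$ atoms has $s(d+1)-1$ parameters up to scale. Suppose one head divides its atoms into $\kappa$ groups with equal keys. For the measure to be invisible to that head, it must satisfy $s-\kappa$ equations between keys and $\kappa$ equations between weights. Each head therefore imposes exactly $s$ equations, whatever the grouping, and $d+1$ heads suffice.

**Remark 2.** Kolmogorov's superposition theorem (Kolmogorov, 1957) provides $2d+1$ continuous functions on the cube whose pushforwards determine any measure. Their first $2n$ powers form an $n$-lossless map with $2n(2d+1)$ features. We have not seen this consequence recorded. It has the right order, but it uses about twice as many features as Theorem 1 and does not supply supporting hyperplanes. The biases $v_l$ account for the saving, because they make the weight equations depend on the positions of the atoms.

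### 3.2 Neighborly embeddings and stable recovery

In this subsection, $\mathcal M\subset\mathbb R^D$ is a smooth embedded $d$-dimensional submanifold and $\Omega\subset\mathcal M$ is compact. We call $u=(u_1,\dots,u_r)$ *immersive* if $du(x)$ is injective on $T_x\mathcal M$ for every $x\in\Omega$.

**Theorem 3.** *Let $r\ge(3d+1)/2$. For almost every $(u,v)\in\mathcal D^{2r}$ with $u$ immersive, $\varphi_{u,v}$ is $n$-neighborly. Consequently $M_{\rm nb}(n,\Omega)\le4nd$, and*

$$
n(d+1)\le M_{\rm nb}(n,[0,1]^d)\le 2n\Big\lceil\frac{3d+1}{2}\Big\rceil\le n(3d+2).
$$

A neighborly map on a compact space is a topological embedding, so its restriction to the open cube is a neighborly copy of $\mathbb R^d$. Conversely, every $d$-manifold contains a cube. The dimension in Perles' problem is therefore $\Theta(nd)$, with absolute constants.

The same encoders tolerate noise. Let $W_2$ denote the quadratic Wasserstein distance.

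**Theorem 4.** *Under the assumptions of Theorem 3, almost every $(u,v)$ with $u$ immersive has the following property. For each $S\subset\Omega$ with $1\le|S|\le n$, there is a constant $C_S$, depending also on $\Omega$ and on $\varphi=\varphi_{u,v}$, such that*

$$
W_2(\mu,\nu)^2\le C_S\,\|\mu(\varphi)-\nu(\varphi)\|
$$

*for every probability measure $\mu$ supported in $S$ and every $\nu\in P(\Omega)$. In particular, if $\|y-\mu(\varphi)\|\le\eta$, then every solution $\hat\nu$ of the convex problem*

$$
\min_{\nu\in P(\Omega)}\|\nu(\varphi)-y\|
$$

*satisfies $W_2(\mu,\hat\nu)^2\le2C_S\eta$.*

## 4. Conclusion and Discussion

A number of pooled features proportional to the number of parameters is enough to identify every $n$-point distribution among all distributions. We describe three consequences and then the limits of the results.

### 4.1 Inputs of unrestricted length

Let $\varphi$ be $n$-lossless, and let $K=\{\mu(\varphi):\mu\in P_n(\Omega)\}$. The set $P_n(\Omega)$ is weakly compact, so pooling maps it homeomorphically onto $K$. By Tietze's theorem, every weakly continuous functional on $P_n(\Omega)$ is a continuous function of the pooled vector. This much also holds for injective maps.

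Losslessness adds that $\operatorname{dist}(\nu(\varphi),K)=0$ only when $\nu\in P_n(\Omega)$. The pooled vector thus certifies that the input lies in the range where the decoder is exact.

### 4.2 Compressive clustering

The clustering cost of a set $S$ of at most $n$ centers is $\int\operatorname{dist}(x,S)^2\,d\nu(x)$. The sketch $\nu(\varphi)$ determines whether this cost is zero, for every such $S$, if and only if $\varphi$ is $n$-lossless.

One direction is immediate. For the other, let $\mu\in P_n(\Omega)$ and $\nu(\varphi)=\mu(\varphi)$. Then $\nu$ is supported in $\operatorname{supp}\mu$. If $\nu\ne\mu$, take the largest $t$ for which $\mu+t(\nu-\mu)$ is nonnegative. This measure has the same sketch as $\mu$ and a strictly smaller support $S'$. Its cost at $S'$ is zero while that of $\mu$ is positive, a contradiction.

Theorem 2 therefore bounds from below the size of every continuous linear sketch that estimates all clustering costs within some finite multiplicative factor.

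### 4.3 Retrieval with a continuous encoder

In embedding-based retrieval, a query $a$ scores an item $x$ by $\langle a,\varphi(x)\rangle$. The dimension limits which sets of items can be ranked first (Weller et al., 2025). For a fixed finite collection, the moment curve realizes every $n$-set in dimension $2n$, but it assigns embeddings by a lookup table. Theorem 3 treats one continuous encoder defined on all of $[0,1]^d$. Dimension $\Theta(nd)$ is necessary and sufficient for every $n$-set to be the exact set of maximizers of some query.

### 4.4 Limitations

Corollary 1 is exact for the worst domain of each dimension. For cubes of general dimension, our bounds on $M_{\rm loss}$ can differ by a factor of two. For $M_{\rm nb}$ we determine the order but not the leading constant.

The constant $C_S$ depends on the support, and we claim no polynomial running time for the convex decoder. The keys are nonlinear, so the results do not address restricted isometry for ordinary random Fourier features.

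## 5. Proof of Main Results

### 5.1 Proof of Theorem 1

Steps 1 and 2 hold for every $r\ge d+1$, and will be reused for Theorem 3. Consider two conditions on $(u,v)$.

**(G1)** Every $A\subset\Omega$ with $|A|\le L$ satisfies

$$
\sum_{l=1}^r\big(|A|-|u_l(A)|\big)\le d\,|A| .
$$

**(G2)** If $x_1,\dots,x_s\in\Omega$ are distinct, $s\le L$, and $c\in\mathbb R^s$ satisfies

$$
\sum_{i:\,u_l(x_i)=a}c_i\,e^{v_l(x_i)}=0\qquad\text{for all } l \text{ and all } a\in\mathbb R, \tag{3}
$$

then $c=0$.

Condition (G2) is a weighted form of the absence of closed paths in the theory of linear superpositions (Sternfeld, 1985; Ismailov, 2008).

**Step 1. The two conditions imply the conclusions.** For $S\subset\Omega$ with $1\le|S|\le n$, define

$$
Z(S)=\{x\in\Omega:\ u_l(x)\in u_l(S)\text{ for every }l\}\supset S .
$$

If $A\subset Z(S)$ and $|A|\le L$, then (G1) gives $r(|A|-n)\le d|A|$. Hence

$$
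|A|\le \frac{rn}{r-d}\le n(d+1)=L-1 .
$$

So $Z(S)$ has no subset of size $L$, and

$$
|Z(S)|\le n(d+1). \tag{4}
$$

Next put

$$
P_l(z)=z^{2(n-|u_l(S)|)}\prod_{a\in u_l(S)}(z-e^a)^2,
\qquad
F_S=\sum_{l=1}^r e^{v_l}P_l(e^{u_l}). \tag{5}
$$

Every $P_l$ is monic of degree $2n$, so $F_S$ has the form (2). Moreover $F_S\ge0$, and its zero set is $Z(S)$.

Let $\mu\in P_n(\Omega)$ have support $S$, and let $\nu\in P(\Omega)$ satisfy $\nu(\varphi_{u,v})=\mu(\varphi_{u,v})$. Both measures have mass one, so the signed measure $\sigma=e^{-v_1}(\nu-\mu)$ annihilates every function of the form (2). Applying this to $F_S$ gives $\int e^{-v_1}F_S\,d\nu=0$. Thus $\nu$ is supported on $Z(S)$. By (4), we can write $\sigma=\sum_{i=1}^sc_i\delta_{x_i}$ with distinct points $x_i$ and $s\le L$.

Testing $\sigma$ against $\psi_{l,t}$ now gives

$$
\sum_{a}e^{ta}\sum_{i:\,u_l(x_i)=a}c_ie^{v_l(x_i)}=0,\qquad t=0,\dots,2n-1. \tag{6}
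$$

At most $n$ values of $a$ occur. The Vandermonde matrix $(e^{ta})$ has independent columns, so (3) holds. By (G2), $\sigma=0$ and $\nu=\mu$.

Suppose instead that the coordinate $\psi_*/\psi_{1,0}$ is deleted and that $\mu,\nu\in P_n(\Omega)$ have the same pooled vector. Then $\sigma$ has at most $2n\le L$ atoms, and (6) holds with at most $2n$ values of $a$. The same argument gives $\mu=\nu$.

**Step 2. Both conditions hold almost surely on a rectifiable domain.** Fix $s\le L$ and partitions $\mathcal P_1,\dots,\mathcal P_r$ of $\{1,\dots,s\}$. There are finitely many such choices. Consider the equations

$$
u_l(x_i)-u_l(x_{\min C})=0,\qquad 1\le l\le r,\quad C\in\mathcal P_l,\quad i\in C\setminus\{\min C\}. \tag{7}
$$

Their number is $E_0=\sum_l(s-|\mathcal P_l|)$. For distinct $x_1,\dots,x_s$, Lemma 1 shows that the values $u_l(x_i)$ can be varied independently. The derivative of (7) with respect to $u$ is therefore onto.

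The tuples of distinct points of $\Omega$ form a $ds$-rectifiable set. If $E_0>ds$, Lemma 2 shows that for almost every $(u,v)$ no such tuple solves (7). A violation of (G1) would give such a solution, with $\mathcal P_l$ the partition into level sets of $u_l$. So (G1) holds almost surely.

For (G2), discard the indices with $c_i=0$ and normalize $\|c\|=1$. Add to (7) the equations

$$
\sum_{i\in C}c_ie^{v_l(x_i)}=0,\qquad 1\le l\le r,\quad C\in\mathcal P_l. \tag{8}
$$

There are now exactly $rs$ equations. Those in (8) do not involve $u$, and different equations in (8) involve disjoint sets of the variables $v_l(x_i)$. The derivative with respect to $v_l(x_i)$ is $c_ie^{v_l(x_i)}\neq0$. By Lemma 1, the derivative of the whole system with respect to $(u,v)$ is onto.

The unknowns $(x_1,\dots,x_s,c)$ range over a $(ds+s-1)$-rectifiable set, and $ds+s-1<rs$. Lemma 2 shows that (G2) holds almost surely. This proves part (a).

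**Step 3. General compact spaces.** We follow the category proof of the Menger–Nöbeling embedding theorem (Hurewicz and Wallman, 1941). Let $B_j\subset C(\Omega,\mathbb R^{2r})$ consist of the pairs $(u,v)$ that violate (G1) or (G2) at points whose mutual distances are at least $1/j$. By Baire's theorem and Step 1, it suffices to show that each $B_j$ is closed and has empty interior.

Take a uniformly convergent sequence in $B_j$. Along a subsequence, the violated condition, the number of points and the level-set partitions are constant. We may also assume that the points converge and, for (G2), that the unit vectors $c$ converge. The limit points remain $1/j$-separated. They satisfy (7) and, for (G2), also (8). On these points, each level set of the limiting $u_l$ is a union of classes of $\mathcal P_l$. The violation therefore persists, and $B_j$ is closed.

Now fix $(u,v)$ and $\varepsilon>0$. Since $\dim\Omega\le d$, there is a cover by nonempty open sets $U_1,\dots,U_N$ such that:

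- every point belongs to at most $d+1$ of the sets;
- every set has diameter less than $1/j$;
- $(u,v)$ varies by less than $\varepsilon$ on every set.

A subordinate partition of unity defines a continuous map $p:\Omega\to\Sigma_{N,d}$. If $p(x)=p(x')$, then $x$ and $x'$ lie in a common $U_i$. Hence $p$ is injective on every $1/j$-separated set.

Choose $z_i\in U_i$ and define the linear map $\lambda(y)=\sum_iy_i\,(u,v)(z_i)$ on $\mathbb R^N$. Then $\lambda\circ p$ is within $\varepsilon$ of $(u,v)$. The space $\mathcal D$ on $\mathbb R^N$ contains the linear functions. By Step 2, there is therefore a map $\lambda'$, within $\varepsilon$ of $\lambda$ on $\Sigma_{N,d}$, that satisfies (G1) and (G2) there.

A $1/j$-separated violation for $\lambda'\circ p$ would be carried by $p$ to a violation for $\lambda'$. So $\lambda'\circ p\notin B_j$, and it is within $2\varepsilon$ of $(u,v)$. This proves part (b). ∎

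### 5.2 Proof of Theorem 2

**Step 1. Sparse probability vectors.** For a nonnegative vector $w\in\mathbb R^D$ with at most $d+1$ nonzero entries, define a measure on $\Sigma_{D,d}$ by

$$
[w]=\|w\|_1\,\delta_{w/\|w\|_1},\qquad [0]=0 .
$$

For continuous $g$, the map $w\mapsto\int g\,d[w]$ is continuous, including at zero because $g$ is bounded.

Choose disjoint sets $I_1,\dots,I_n\subset\{1,\dots,D-1\}$, each of size $2d+3$. Let $Y_b$ be the space of vectors supported on $I_b$ whose entries sum to zero. It has dimension $2d+2$. For $y\in Y_b$, obtain $\hat y$ by subtracting the median of the entries in $I_b$ from each of those entries.

The map $y\mapsto\hat y$ is continuous and odd, and it vanishes only at $y=0$. The positive and negative parts $\hat y^+$ and $\hat y^-$ each have at most $d+1$ nonzero entries. On $Y_1\times\dots\times Y_n\times\mathbb R$, a space of dimension $2n(d+1)+1$, define

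$$
\sigma(y_1,\dots,y_n,c)=\sum_{b=1}^n\big([\hat y_b^+]-[\hat y_b^-]\big)+c\,\delta_{e_D},
$$

where $e_D$ is the last coordinate vector. This signed measure is odd in its argument. Its atoms are vectors with disjoint supports, so none of them cancel. Thus $\sigma\neq0$ at every nonzero argument.

Let $\varphi:\Sigma_{D,d}\to\mathbb R^M$ be continuous with $M+1\le2n(d+1)$. By the Borsuk–Ulam theorem, the odd map $\int(1,\varphi)\,d\sigma$ vanishes somewhere on the unit sphere. There, the positive and negative parts of $\sigma$ have equal nonzero mass. After normalization they are distinct probability measures with the same pooled vector. At least one of them has at most $n$ atoms, so $\varphi$ is not $n$-lossless.

If $M+1\le2n(d+1)-1$, apply the same argument on the subspace $c=0$. Both measures then have at most $n$ atoms, so $\varphi$ is not $n$-injective. This proves (a).

**Step 2. The cube.** Let $\varphi:[0,1]^d\to\mathbb R^M$ be $n$-lossless. Then $(1,\varphi)$ maps any $2n+1$ distinct points to linearly independent vectors. Otherwise, the positive and negative parts of a dependence would give distinct measures with the same pooled vector, one of them with at most $n$ atoms.

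Restrict $(1,\varphi)$ to the relative interior of a $q$-dimensional face, which is homeomorphic to $\mathbb R^q$. Apply Lemma 3 with $k=2n+1$. Since $\alpha(2n+1)=\alpha(n)+1$, it gives

$$
M+1\ge q\,(2n-\alpha(n))+\alpha(n)+1 .
$$

For the other bound, we use the dimension count of Boltyanskii et al. (1960). Choose disjoint open cubes $C_1,\dots,C_n\subset[0,1]^d$ and a point $x_0\in[0,1]^d$ outside them. Consider the continuous map

$$
\prod_{i=1}^n\big(C_i\times(0,\infty)\big)\to\mathbb R^M,\qquad
(x_i,c_i)_{i\le n}\mapsto\sum_{i=1}^nc_i\big(\varphi(x_i)-\varphi(x_0)\big).
$$

Two different arguments with the same image would give a nontrivial dependence among the values of $(1,\varphi)$ at no more than $2n+1$ points. So the map is injective, and invariance of domain gives $M\ge n(d+1)$. ∎

### 5.3 Proof of Theorem 3

Note that $r\ge(3d+1)/2\ge d+1$. The function $F_S$ in (5) may have finitely many zeros outside $S$. We remove them by a perturbation whose value and differential vanish on $S$.

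**Step 1. A version of (G2) with tangent vectors.** We claim that almost every $(u,v)$ satisfies (G1) and the following condition.

**(G3)** Let $x_1,\dots,x_s\in\Omega$ be distinct with $s\le L$, and let $c_i\in\mathbb R$ and $\xi_i\in T_{x_i}\mathcal M$. Suppose that, for all $l$ and $a$,

$$
\sum_{i:\,u_l(x_i)=a}e^{v_l(x_i)}\big(c_i+\langle\nabla v_l(x_i),\xi_i\rangle\big)=0, \tag{9}
$$

$$
\sum_{i:\,u_l(x_i)=a}e^{v_l(x_i)}\langle\nabla u_l(x_i),\xi_i\rangle=0. \tag{10}
$$

Then all $c_i$ and $\xi_i$ are zero.

Condition (G1) holds almost surely by Section 5.1. Suppose that it holds and (G3) fails. Discard the indices with $(c_i,\xi_i)=0$, and normalize $\sum_i(c_i^2+\|\xi_i\|^2)=1$. Let $J=\{i:\xi_i\ne0\}$, let $\mathcal P_l$ be the level-set partition of $u_l$, and put

$$
\kappa=\sum_{l=1}^r\#\{C\in\mathcal P_l:\ C\cap J\ne\emptyset\}.
$$

Applying (G1) to $\{x_i:i\in J\}$ gives

$$
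\kappa\ge(r-d)|J|. \tag{11}
$$

It is therefore enough to exclude, almost surely, each of the finitely many patterns $(s,J,\mathcal P_1,\dots,\mathcal P_r)$ that satisfy (11).

Fix such a pattern. Take the equations (7), the equation (9) summed over each class of each $\mathcal P_l$, and the equation (10) summed over each class that meets $J$. There are $rs+\kappa$ equations. By Lemma 1, the values and gradients of all keys and biases at the $x_i$ can be varied independently. We use them as follows.

- The values $u_l(x_i)$ control (7) and appear in no other equation.
- The gradients $\nabla u_l(x_i)$ with $i\in J$ control (10) and appear in no other equation.
- Each equation (9) is controlled through any one index $i$ of its class, by $\nabla v_l(x_i)$ if $\xi_i\ne0$ and by $v_l(x_i)$ if $\xi_i=0$. In the latter case $c_i\ne0$.

The last group of variables may also change (10), but the second group can compensate. So the derivative of the system with respect to $(u,v)$ is onto.

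The unknowns $(x_i,c_i,\xi_i)_{i\le s}$ lie in a sphere bundle over $\mathcal M^s$ of total dimension $ds+s+d|J|-1$. By (11) and $s\ge|J|$, the number of equations exceeds this dimension by

$$
(r-d-1)s+\kappa-d|J|+1\ \ge\ (2r-3d-1)|J|+1\ >\ 0 .
$$

Lemma 2 proves the claim.

**Step 2. Interpolation on $Z(S)$.** Assume (G1) and (G3), and fix $S$ with $1\le|S|\le n$. By (4), $Z(S)=\{x_1,\dots,x_s\}$ with $s\le L$. Consider the functions

$$
H=\sum_{l=1}^re^{v_l}Q_l(e^{u_l}),\qquad\deg Q_l\le2n-1. \tag{12}
$$

They have the form (2). We claim that their values and their differentials along $\mathcal M$ can be prescribed arbitrarily on $Z(S)$.

If not, some nonzero family $(c_i,\xi_i)$ satisfies

$$
\sum_i\big(c_iH(x_i)+\langle\nabla H(x_i),\xi_i\rangle\big)=0
$$

for all $H$ in (12). Take $H=e^{v_l}Q(e^{u_l})$, and let $A_{l,a}$ and $B_{l,a}$ denote the left sides of (9) and (10). The identity becomes

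$$
\sum_{a\in u_l(S)}\big(Q(e^a)A_{l,a}+e^aQ'(e^a)B_{l,a}\big)=0 .
$$

There are at most $n$ values of $a$. By Hermite interpolation, $Q$ and $Q'$ can take arbitrary values at the points $e^a$. Hence all $A_{l,a}$ and $B_{l,a}$ vanish, contradicting (G3).

**Step 3. The supporting hyperplane.** Assume also that $u$ is immersive. Choose $H$ in (12) with $H=0$ and $dH=0$ on $S$, and with $H=1$ on $Z(S)\setminus S$.

Let $x_0\in S$. Each $P_l$ in (5) has a root of multiplicity exactly two at $e^{u_l(x_0)}$. So there are positive constants $b_1,b_2,b_3$ such that, for $x\in\Omega$ near $x_0$,

$$
F_S(x)\ge b_1\|u(x)-u(x_0)\|^2\ge b_2\|x-x_0\|^2,
\qquad
|H(x)|\le b_3\|x-x_0\|^2 .
$$

Near each point of $Z(S)\setminus S$, we have $F_S\ge0$ and $H\ge1/2$. Outside these open neighborhoods, compactness gives a positive lower bound for $F_S$, while $H$ is bounded. For sufficiently small $\delta>0$, the function $G_S=e^{-v_1}(F_S+\delta H)$ therefore satisfies

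$$
G_S=0\ \text{ on }S,\qquad G_S(x)\ge\gamma\,\operatorname{dist}(x,S)^2\ \text{ on }\Omega, \tag{13}
$$

for some $\gamma>0$. By (2), $G_S$ is an affine function of $\varphi_{u,v}$. Thus $\varphi_{u,v}$ is $n$-neighborly.

**Step 4. Existence of immersive keys.** For the cube, take $\mathcal M=\mathbb R^d$ and $r=\lceil(3d+1)/2\rceil$. If $u_1,\dots,u_d$ are close in $\mathcal D$ to the coordinate functions, then $u$ is immersive. These parameters form a set of positive measure, which gives the upper bound for the cube. The lower bound follows from Theorem 2(b).

For general $\mathcal M$, take $r=2d\ge(3d+1)/2$. Consider the $2d$ equations $\langle\nabla u_l(x),\xi\rangle=0$ on the unit tangent bundle, which has dimension $2d-1$. By Lemmas 1 and 2, they almost surely have no solution. So $u$ is almost surely immersive, and $M_{\rm nb}(n,\Omega)\le 4nd$. ∎

### 5.4 Proof of Theorem 4

Take $(u,v)$ satisfying (G1) and (G3), with $u$ immersive. Put $\Delta=\|\mu(\varphi)-\nu(\varphi)\|$. Below, $C$ denotes constants that depend only on $S$, $\Omega$ and $\varphi$. Since $G_S$ is affine in $\varphi$ and vanishes on $S$, (13) gives

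$$
\int\operatorname{dist}(x,S)^2\,d\nu(x)\le C\Delta. \tag{14}
$$

Write $S=\{z_1,\dots,z_m\}$. Partition $\Omega$ into the Voronoi cells $V_i$ of these points, breaking ties by index. Multiplication by $e^{-v_1}$ acts invertibly on the value and differential at each point. Step 2 of Section 5.3 therefore provides affine functions $H_i$ of $\varphi$ with

$$
H_i(z_j)=\mathbf 1_{\{i=j\}},\qquad dH_i(z_j)=0\ \text{ on }T_{z_j}\mathcal M .
$$

By Taylor's theorem near $S$ and boundedness elsewhere, $|H_i-\mathbf 1_{V_i}|\le C\operatorname{dist}(\cdot,S)^2$ on $\Omega$. Together with (14), this gives

$$
|\nu(V_i)-\mu(\{z_i\})|
\le\int|\mathbf 1_{V_i}-H_i|\,d\nu+\Big|\int H_i\,d(\nu-\mu)\Big|
\le C\Delta .
$$

Let $\nu'=\sum_i\nu(V_i)\delta_{z_i}$. Moving each cell to its center gives $W_2(\nu,\nu')^2\le C\Delta$ by (14). Also

$$
W_2(\nu',\mu)^2\le\operatorname{diam}(\Omega)^2\sum_i|\nu(V_i)-\mu(\{z_i\})|\le C\Delta .
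$$

The triangle inequality proves the first assertion. For the second, $\mu$ is feasible, so $\|\hat\nu(\varphi)-y\|\le\eta$ and $\|\hat\nu(\varphi)-\mu(\varphi)\|\le2\eta$. ∎

## Appendix

**Lemma 1.** *The space $\mathcal D$ contains all linear functions. At any $s\le L$ distinct points of $\mathbb R^D$, the values and gradients of a function in $\mathcal D$ can be prescribed arbitrarily.*

*Proof.* Any $D$ of the vectors $a_j$ are linearly independent, which gives the first statement. It also shows that a nonzero vector is orthogonal to at most $D-1$ of them. So at most $(D-1)\binom L2$ of the functions $\langle a_j,\cdot\rangle$ fail to be injective on the given points $x_1,\dots,x_s$. At least $D$ others remain. Call their vectors $b_1,\dots,b_D$.

Let $y_i$ be the desired value at $x_i$, and write the desired gradient as $\sum_mg_{i,m}b_m$. By Hermite interpolation, there are polynomials $p_m$ of degree at most $2L-1$ with

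$$
p_m(\langle b_m,x_i\rangle)=y_i/D,\qquad p_m'(\langle b_m,x_i\rangle)=g_{i,m}.
$$

The function $\sum_mp_m(\langle b_m,\cdot\rangle)$ is as required. ∎

The next lemma is a standard general position argument; compare Sauer et al. (1991).

**Lemma 2.** *Let $X\subset\mathbb R^N$ be $m$-rectifiable, and let $G:\mathbb R^N\times\mathbb R^p\to\mathbb R^E$ be continuously differentiable, with $m<E$. Suppose that $\partial_\theta G(x,\theta)$ is onto for all $x\in X$ and $\theta\in\mathbb R^p$. Then, for almost every $\theta$, the equation $G(x,\theta)=0$ has no solution $x\in X$.*

*Proof.* At a zero in $X\times\mathbb R^p$, split the coordinates as $\theta=(\theta',\theta'')$, with $\theta'\in\mathbb R^E$ and $\partial_{\theta'}G$ invertible. By the implicit function theorem, the nearby zeros satisfy $\theta'=h(x,\theta'')$ for a Lipschitz map $h$. The corresponding parameters lie in a Lipschitz image of a subset of $X\times\mathbb R^{p-E}$. This image has Hausdorff dimension at most $m+p-E<p$, so it has measure zero. Countably many such neighborhoods cover all the zeros. ∎

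**Lemma 3** (Chisholm, 1979; see also Blagojević et al., 2021). *Let $q$ be a power of two. If a continuous map $\mathbb R^q\to\mathbb R^N$ sends every $k$ distinct points to linearly independent vectors, then $N\ge q(k-\alpha(k))+\alpha(k)$.*
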